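\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Sharp Width-Independent Rates for DP-SGD\\ on Multi-layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the excess population risk of DP-SGD on fully connected ReLU networks of arbitrary depth, relative to the neural tangent random feature class. The bound of Shen et al.\ (2023) for this problem grows with the number of weights, requires more samples than the width, and is at best of order $(n\epsilon)^{-1/15}$. In the first part, we prove a high-probability bound $\tilde O((n\epsilon)^{-1/3})$ that involves neither the width nor the input dimension and holds for all widths above a polynomial threshold. After a width-independent rescaling of the network output, the same algorithm achieves $\tilde O((n\epsilon)^{-1/2})$.

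In the second part, we show that both exponents are exact. Without rescaling, DP-SGD on a wide two-layer network can have excess risk $\tilde\Omega((n\epsilon)^{-1/3})$ for every tuning in the tangent regime, because the privacy noise changes the activation patterns. The rate with rescaling is minimax optimal among all private algorithms, up to a factor $\log^{1/4}(1/\delta)$.
\end{abstract}

\section{Introduction}

Neural networks are often trained on sensitive records, and Differential Privacy (DP) \cite{dwork} is the standard way to limit what the trained model reveals about them. The usual training method is DP-SGD \cite{abadi}, which adds Gaussian noise to every weight in every step. The norm of this noise grows with the network, so it is natural to ask whether private training must deteriorate as the network becomes wider.

Shen et al.\ \cite{shen} gave the first excess population risk bound for DP-SGD on multi-layer ReLU networks. They compare the trained network with the Neural Tangent Random Feature (NTRF) class of radius $R$. For depth $L$, width $m$, input dimension $d$, $n$ samples, $T$ steps and an $S$-Lipschitz convex loss, their analysis bounds the error beyond the approximation error of this class by
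\begin{equation}\label{eq:old}
SL^{3/2}R\cdot\tilde O\Big(\frac1{\sqrt T}+\frac{(Lm^2+md)\sqrt T}{n^2\epsilon^2}\Big).
\end{equation}
With the other parameters fixed, it requires $m=\tilde\Omega(T^7)$ and $n\epsilon=\tilde\Omega(m\sqrt T)$. This leaves two issues. First, the result excludes $m>n$, the regime for which tangent kernel theory was developed. Shen et al.\ identify this as its main weakness and suggest that extra assumptions, such as low-rank gradients, might remove it. Second, even the best choice of $m$ and $T$ in \eqref{eq:old} gives only $(n\epsilon)^{-1/15}$. We resolve both issues with no extra assumption on the data or the gradients. Our contributions are as follows.

\begin{enumerate}
\item We prove that DP-SGD has excess risk $\tilde O((n\epsilon)^{-1/3})$ for every $d$ and every sufficiently large $m$ (Theorem~\ref{thm:main}). The bound does not depend on $m$ or $d$, even logarithmically. All layers are trained and all weights receive noise. The main new tool is a finite-width bound on the noise sensitivity of the gradient of a deep ReLU network (Lemma~\ref{lem:sens}).

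\item The same theorem gives excess risk $\tilde O(SLR/\sqrt{n\epsilon})$ if the change in the network output is multiplied by a factor $\alpha\ge L^2R\sqrt{n\epsilon}$. The comparison class stays the same.

\item We prove matching lower bounds. The exponent $1/3$ is exact for DP-SGD on the unscaled network (Theorem~\ref{thm:sgdlb}), and no private algorithm improves on $SLR/\sqrt{n\epsilon}$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

Table~\ref{tab} summarizes the rates. Complete proofs are in the Appendix.

\begin{table}[h]
\centering
\caption{Excess risk for fixed $S,L,R$, omitting logarithmic factors.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Upper bound & Widths covered & Matching lower bound\\
\midrule
Shen et al.\ \cite{shen} & $(n\epsilon)^{-1/15}$ at the best width & only $m\lesssim n\epsilon$ & none\\
This paper, standard network & $(n\epsilon)^{-1/3}$ & all large $m$ & for DP-SGD\\
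This paper, rescaled output & $(n\epsilon)^{-1/2}$ & all large $m$ & for all DP algorithms\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent{\bf Private training of neural networks.}
The closest result is the multi-layer theorem of \cite{shen}. Later work treats other models. Wang et al.\ \cite{three} analyze DP-GD for smooth three-layer networks under a nonstandard width scaling. The papers \cite{kan1,kan2} analyze two-layer Kolmogorov--Arnold networks. They assume that the data are separable in the tangent features, so their rates are not comparable with the agnostic rates here. The bound of \cite{kan2} has a noise term proportional to $md$ and needs an upper limit on the width. Bombari and Mondelli \cite{bombari} show that overparameterization need not harm DP-GD for random features with the quadratic loss, and Ye et al.\ \cite{ye} give utility bounds for linearized networks. Both models are linear in the trained weights. Bassily et al.\ \cite{margin} give margin bounds for networks that are independent of the input dimension, using an algorithm other than DP-SGD. We know of no earlier excess risk bound for DP-SGD on deep ReLU networks that remains meaningful as $m\to\infty$.

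\noindent{\bf DP-GLM.}
For unconstrained convex generalized linear models, dimension-independent bounds go back to \cite{jain,song}, and Arora et al.\ \cite{arora} identified $1/\sqrt{n\epsilon}$ as the optimal dimension-independent rate for Lipschitz losses. These methods can be applied to frozen tangent features, but that says nothing about training the network itself, whose features are moved by the noise. Theorem~\ref{thm:sgdlb} shows that the difference affects the rate. Theorem~\ref{thm:minimax} transfers the orthogonal-input lower bounds of \cite{song,arora} to deep tangent features.

\noindent{\bf Tangent kernels and noisy training.}
We use the Neural Tangent Kernel (NTK) \cite{jacot} through the local estimates of Cao and Gu \cite{cao}, which build on \cite{allen}. Output rescaling is due to Chizat et al.\ \cite{chizat}. The idea that noisy training can be controlled through the distribution of the weights, even far from initialization, appears in \cite{chen,tsipory} for smooth activations and non-private training. Subtracting noise from the iterates is also a known device; see \cite{kolo,kan2} for correlated noise.

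\section{Preliminaries}

We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$ for an absolute constant $c$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$.

\begin{definition}[Differential Privacy \cite{dwork}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(\mathcal D)\in E)\le e^\epsilon\Pr(\mathcal A(\mathcal D')\in E)+\delta$ for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.
\end{definition}

Throughout, $0<\epsilon\le1$, $0<\delta\le 1/e$, and
\[
N=\frac{n\epsilon}{\sqrt{\log(1/\delta)}}\le n .
\]

The network and initialization are those of \cite{shen,cao}. With $\sigma(t)=\max\{t,0\}$, $L\ge2$ and $m\ge3$, the output is
\[
\sqrt m\,\bW_L\,\sigma(\bW_{L-1}\cdots\sigma(\bW_1x)\cdots),
\]
where $\bW_1\in\mathbb R^{m\times d}$, $\bW_L\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. The initial entries are independent, $\mathcal N(0,2/m)$ in layers $l<L$ and $\mathcal N(0,1/m)$ in layer $L$. We use the coordinates $\theta=\sqrt m\,\bW$ and denote the output by $f(\theta,x)$. The initialization $\theta^0$ then has entry variances $2$ and $1$. Gradients are computed by backpropagation with $\sigma'(0)=0$, and they agree with the true gradients almost everywhere. Put
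\[
f^0(x)=f(\theta^0,x),\qquad \phi(x)=\nabla_\theta f(\theta^0,x).
\]

For a scale $\alpha\ge1$ and $\beta\in\{0,1\}$, we train the model
\begin{equation}\label{eq:model}
F(w,x)=\beta f^0(x)+\alpha\big[f(\theta^0+w/\alpha,x)-f^0(x)\big].
\end{equation}
The \emph{standard network} is the case $\alpha=\beta=1$. The choice $\beta=0$ centers the model at initialization.

\begin{definition}[NTRF class]
Let $f_v(x)=\beta f^0(x)+\ip{\phi(x)}{v}$ and $\cF_R=\{f_v:\|v\|\le\sqrt L R\}$.
\end{definition}

For $\beta=1$, this contains the class used in \cite{cao,shen}, in which each $\bW_l$ is displaced by at most $R/\sqrt m$ in Frobenius norm. For a predictor $h$, we write
\[
L_\cP(h)=\E_{(x,y)\sim\cP}\,\ell(h(x),y),\qquad \cE(h)=L_\cP(h)-\min_{g\in\cF_R}L_\cP(g).
\]

We use two known results, restated in our coordinates.

\begin{lemma}[Theorem 1 of \cite{abadi}]\label{lem:priv}
There are absolute constants $c_1>0$ and $c_2\ge1$ with the following property. Suppose that each of $T$ adaptive steps samples every record independently with probability $q$, sums vectors of norm at most $C$ over the sampled records, and adds $\mathcal N(0,(c_2qC)^2T\log(1/\delta)\epsilon^{-2}I)$. If $\epsilon<c_1q^2T$, the sequence of outputs is $(\epsilon,\delta)$-DP.
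\end{lemma}

The original statement concerns adding or removing a record. Applying it with $(\epsilon/2,\delta/3)$ covers replacement.

\begin{lemma}[Lemmas 4.1 and B.3 of \cite{cao}]\label{lem:cao}
There are absolute constants $c_0,c_*>0$ with the following property. Fix $\|x\|\le1$ and $\omega\le c_*L^{-6}(\log m)^{-3}$. With probability at least $1-O(L^2)e^{-\Omega(m\omega^{2/3}L)}$, we have $\|\phi(x)\|\le c_0\sqrt L$, and all $\theta,\theta'$ within distance $\omega\sqrt m$ of $\theta^0$ satisfy
\[
|f(\theta',x)-f(\theta,x)-\ip{\nabla f(\theta,x)}{\theta'-\theta}|\le\zeta\|\theta'-\theta\|,
\qquad \zeta=O\big(\omega^{1/3}L^{5/2}\sqrt{\log m}\big).
\]
\end{lemma}

This is stated in \cite{cao} for $\|x\|=1$ and extends to $\|x\|\le1$ by homogeneity.

\section{Width-Independent Utility of DP-SGD}\label{sec:upper}

\begin{assumption}\label{ass}
The loss $\ell(\cdot,y)$ is non-negative, convex and $S$-Lipschitz. The records are i.i.d.\ from $\cP$, with $\|x\|\le1$ and $\E\,\ell(0,y)<\infty$.
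\end{assumption}

Ordinarily $\cP$ is fixed. We also allow the conditional law of $y$ given $x$, but not the law of $x$, to depend on $\theta^0$; the records are then i.i.d.\ given $\theta^0$. This covers labels generated by a member of $\cF_R$. Privacy always refers to a fixed, public $\theta^0$.

\begin{algorithm}[h]
\caption{DP-SGD for the model \eqref{eq:model}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\{(x_i,y_i)\}_{i=1}^n$, steps $T$, sampling rate $q$, step size $\eta$, clipping threshold $C$, noise level $\nu$.
\STATE Draw $\theta^0$ and set $w_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Put each index into $I_t$ independently with probability $q$.
\STATE Let $g_{ti}$ be the projection of $\ell'(F(w_t,x_i),y_i)\nabla_wF(w_t,x_i)$ onto the ball of radius $C$, where $\ell'$ is a subgradient.
\STATE Set $g_t=\frac1{qn}\sum_{i\in I_t}g_{ti}$ and $w_{t+1}=w_t-\eta(g_t+G_t)$, where $G_t\sim\mathcal N(0,\nu^2I)$.
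\ENDFOR
\RETURN $\hat F=F(\bar w,\cdot)$, where $\bar w=\frac1T\sum_{t=0}^{T-1}w_t$.
\end{algorithmic}
\end{algorithm}

In the weights $\bW$, Algorithm~\ref{alg} is the method of \cite{abadi} with averaging, step size $\eta/(\alpha^2m)$ and clipping threshold $\alpha\sqrt m\,C$. It does not use the weight projection added in \cite{shen}.

The analysis of \cite{shen} keeps the iterates in the ball where Lemma~\ref{lem:cao} applies. For large $m$ the noise alone carries them out of that ball. We instead write $w_t=v_t+z_t$, where $v_t$ collects the gradients and $z_t$ collects the noise. The point $\theta^0+z_t/\alpha$ is Gaussian and independent of the inputs, so up to a rescaling of the layers it is another random initialization. Since $\|v_t\|$ does not grow with $m$, we can linearize around this moving point. It remains to compare the tangent features of two correlated initializations.

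\begin{lemma}[Noise sensitivity of the gradient]\label{lem:sens}
Let $m\ge L$, $\|x\|\le1$ and $\rho\in[0,1]$. Let $\theta,\theta'$ be jointly Gaussian copies of $\theta^0$ whose pairs of corresponding entries are independent, each with correlation at least $\rho$. Then
\[
\E\|\nabla f(\theta,x)-\nabla f(\theta',x)\|^2\lesssim L^{5/2}\big(\sqrt{1-\rho}+m^{-1/2}\big).
\]
Moreover, $\E\|\phi(x)\|^2\le L$.
\end{lemma}

The proof never examines the backward pass. The correlation of the gradients is the derivative in $\rho$ of the correlation of the outputs, and the latter obeys a forward recursion. We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_3$ with the following property. Let Assumption~\ref{ass} hold, and let $R>0$, $\xi\in(0,1)$, $qn\ge1$ and $\epsilon<c_1q^2T$. Put $p=\log(10/\xi)$ and
\[
\Delta=\sqrt{\frac pT}+\sqrt{\frac pN}+\Big(\frac{L^2R}{\alpha N}\Big)^{1/3}.
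\]
Then Algorithm~\ref{alg} with $C=c_0S\sqrt L$, $\nu=c_2C\sqrt T/N$ and $\eta=R/(ST\Delta)$ is $(\epsilon,\delta)$-DP. If moreover
\begin{equation}\label{eq:width}
\Delta\le\frac1{c_3}\qquad\text{and}\qquad \frac m{\log^6m}\ge c_3\,pL^{13}(1+R)^2\Delta^{-8},
\end{equation}
then with probability at least $1-\xi$ over the initialization, the data and the algorithm,
\[
\cE(\hat F)\lesssim SLR\,\Delta=
\underbrace{SLR\sqrt{\frac pT}}_{\text{optimization}}
+\underbrace{SLR\sqrt{\frac pN}}_{\text{sampling and output noise}}
+\underbrace{\frac{SL^{5/3}R^{4/3}}{(\alpha N)^{1/3}}}_{\text{feature drift}} .
\]
\end{theorem}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, let $T\ge N$.
\begin{enumerate}
\item For the standard network, $\cE(\hat F)\lesssim SL^{5/3}R^{4/3}N^{-1/3}+SLR\sqrt{p/N}$.
\item If $\alpha\ge\max\{1,L^2R\sqrt N\}$, then $\cE(\hat F)\lesssim SLR\sqrt{p/N}$.
\end{enumerate}
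\end{corollary}

\begin{remark}
Condition \eqref{eq:width} bounds the width only from below, so $m$ and $d$ may tend to infinity with $n$ fixed. The optimization term is also smaller than the one in \eqref{eq:old} by a factor $\sqrt L$. Shen et al.\ express the approximation error as an empirical minimum over $T$ samples. By the standard Rademacher bound and $\E\|\phi(x)\|^2\le L$, the empirical and population minima over the class differ in expectation by $O(SLR/\sqrt T)$, which is within our first term.
\end{remark}

\begin{remark}
The two exponents come from the following balance. Let $\tau=\eta T$ and treat $S,L,R$ as constants. The optimization error is $1/\tau$, and each coordinate accumulates noise of size $s\approx\tau/N$. This noise changes the output by about $s$. It also flips a fraction of about $s/\alpha$ of the ReLU gates, which changes the features by about $\sqrt{s/\alpha}$. For $\alpha=1$ the second effect dominates, and balancing it with $1/\tau$ gives $N^{-1/3}$. For large $\alpha$ only the first remains, giving $N^{-1/2}$.
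\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{DP-SGD on the Standard Network}

We first show that the feature drift term is necessary, including its dependence on $R$.

\begin{theorem}\label{thm:sgdlb}
There are absolute constants $c_4,c_5>0$ with the following property. Let $L=2$, $\alpha=\beta=1$, $\ell(t,y)=|t-y|$, $d\ge2n$ and $c_4\le R\le N^{1/4}$. Fix any $T\ge2$, $q\in(0,1]$, $\eta>0$, $C>0$ and $\nu\ge C\sqrt T/N$. Then there is a distribution $\cP$, depending on neither $m$ nor $\theta^0$, for which the output of Algorithm~\ref{alg} satisfies
\[
\liminf_{m\to\infty}\ \Pr\big(\cE(\hat F)\ge c_5R^{4/3}N^{-1/3}\big)\ge\frac12 .
\]
The same statement holds for the last iterate $F(w_T,\cdot)$.
\end{theorem}

The main hard instance consists of two inputs at a small angle $\vartheta$. The class $\cF_R$ can separate their values by about $R\sqrt\vartheta$, using the few neurons that are active on exactly one of them. The noise keeps changing which neurons these are. As a result, DP-SGD builds a separation of only $O(N\vartheta^2)$, regardless of the number of steps.

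\subsection{Arbitrary Private Algorithms}

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c_6>0$ with the following property. Let $L\ge2$, $R>0$, $\ell(t,y)=S|t-y|$, $\delta\le\epsilon$, $n\epsilon\ge1$ and $d\ge5n\epsilon$, and let $m$ be sufficiently large. Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm that may use $\theta^0$ and returns an arbitrary predictor $h$. Then for some distribution satisfying Assumption~\ref{ass},
\[
\Pr\Big(\cE(h)\ge c_6\frac{SLR}{\sqrt{n\epsilon}}\Big)\ge\frac18 .
\]
For $\beta=0$ this distribution does not depend on $\theta^0$. For $\beta=1$ its labels are shifted by $f^0(x)$.
\end{theorem}

\begin{remark}
At constant confidence, Corollary~\ref{cor}(2) is therefore optimal in $S$, $L$, $R$, $n$ and $\epsilon$ simultaneously, up to $\log^{1/4}(1/\delta)$. For $\beta=1$ the layerwise class of \cite{cao,shen} contains $\cF_{R/\sqrt L}$, so the lower bound applies to it with $\sqrt L$ in place of $L$. Theorem~\ref{thm:sgdlb} keeps $\eta,C,\nu,T$ fixed as $m$ grows, as Theorem~\ref{thm:main} does. It makes no claim about scalings that leave the tangent regime.
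\end{remark}

\section{Conclusion}

We showed that DP-SGD on deep ReLU networks has an excess risk bound independent of the number of weights, and we determined its worst-case rate for Lipschitz convex losses in the tangent regime. The rate is $(n\epsilon)^{-1/3}$ for the standard network. Rescaling the output improves it to the minimax rate $(n\epsilon)^{-1/2}$. We have not optimized the width threshold \eqref{eq:width}, and we leave open the exact rates for smooth losses.

\appendices

\section{Omitted Proofs in Section \ref{sec:upper}}

We first record three elementary facts.

\noindent{\bf The arc-cosine kernel.}
For standard Gaussians $g,g'$ with correlation $\chi$, let $\kappa(\chi)=2\E\sigma(g)\sigma(g')$. Then $\kappa(1)=1$ and $\kappa'(\chi)=1-\arccos(\chi)/\pi$ \cite{cho}. Hence $\kappa(\chi)-\chi=\frac1\pi\int_\chi^1\arccos t\,dt$. Since $\arccos t\le\pi\sqrt{(1-t)/2}$,
\begin{equation}\label{eq:kappa}
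\chi\le\kappa(\chi)\le\chi+\tfrac12(1-\chi)^{3/2}.
\end{equation}

\noindent{\bf Stability of the gradient.}
Put $r=\omega\sqrt m$. On the event of Lemma~\ref{lem:cao}, if $\|v\|\le r$, the affine approximations of $f$ at $\theta^0+v$ and at $\theta^0$ differ by at most $3\zeta r$ on the ball of radius $r$ around $\theta^0$. Comparing their slopes gives
\begin{equation}\label{eq:stable}
\sup_{\|v\|\le r}\|\nabla f(\theta^0+v,x)-\phi(x)\|\le3\zeta .
\end{equation}

\noindent{\bf Noise as a new initialization.}
Let $\Gamma=\theta^0+sZ$, where $Z$ is an independent standard Gaussian vector. Put $b_l=\sqrt{1+s^2/2}$ for $l<L$, $b_L=\sqrt{1+s^2}$, and $\Pi=\prod_lb_l$. Then $\theta'=(\Gamma_l/b_l)_l$ has the law of $\theta^0$, and its entries in layer $l$ have correlation $1/b_l\ge1-s^2/2$ with those of $\theta^0$. By homogeneity, with $v'=(v_l/b_l)_l$,
\begin{equation}\label{eq:scale}
f(\Gamma+v,x)=\Pi f(\theta'+v',x),\qquad
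\nabla_{\theta_l}f(\Gamma+v,x)=\frac{\Pi}{b_l}\nabla_{\theta_l}f(\theta'+v',x).
\end{equation}
Since $\|v'\|\le\|v\|$, the bound \eqref{eq:stable} also holds around $\Gamma$, with the same probability and with $3\Pi\zeta$ on the right.

\begin{proof}[{\bf Proof of Lemma \ref{lem:sens}}]
We may take $\|x\|=1$. By the Hermite expansion, for any square-integrable $g$ the quantity $\E\|g(\theta)-g(\theta')\|^2$ is non-increasing in each correlation on $[0,1]$. So we may assume that all correlations equal $\rho<1$.

\emph{Step 1: reduction to the outputs.}
Let $\psi(\rho)=\E f(\theta,x)f(\theta',x)$. We apply to the whole network the Hermite calculus that \cite{daniely} applies to a single activation. The function $f(\cdot,x)$ is locally Lipschitz with a polynomially bounded gradient. Therefore $\psi$ is a power series with non-negative coefficients, and on $[0,1]$
\[
\psi'(\rho)=\E\ip{\nabla f(\theta,x)}{\nabla f(\theta',x)}_*,
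\]
where $\ip{\cdot}{\cdot}_*$ weights each layer by its entry variance, $2$ or $1$. Thus
\begin{equation}\label{eq:herm}
\E\|\phi(x)\|^2\le\psi'(1),\qquad
\E\|\nabla f(\theta,x)-\nabla f(\theta',x)\|^2\le2(\psi'(1)-\psi'(\rho)).
\end{equation}
The function $t\mapsto\psi'(1)-\psi'(t)$ is concave and vanishes at $1$. Integrating it over $[\rho,1]$ gives
\begin{equation}\label{eq:chord}
\tfrac{1-\rho}2\big(\psi'(1)-\psi'(\rho)\big)\le\psi(\rho)-\psi(1)+(1-\rho)\psi'(1).
\end{equation}

\emph{Step 2: moments of the forward pass.}
Let $h_0=x$ and $h_l=\sigma(m^{-1/2}\theta_lh_{l-1})$ for $1\le l<L$, and define $h_l'$ from $\theta'$ in the same way. Given the earlier layers, the coordinate pairs of $(h_l,h_l')$ are i.i.d.\ copies of $\sqrt{2/m}\,(\sigma(g),\sigma(g'))$. Here $(g,g')$ is centered Gaussian with variances $\|h_{l-1}\|^2,\|h'_{l-1}\|^2$ and covariance $\rho\ip{h_{l-1}}{h'_{l-1}}$. It follows that
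\[
\E\|h_l\|^2=1,\qquad \E\|h_l\|^4=(1+5/m)^l\le e^5 .
\]
In particular $\psi(1)=1$, and Chebyshev's inequality gives $\Pr(\|h_l\|<1/2)\lesssim L/m$.

Put $Q_l=\|h_l-h_l'\|^2$ and
\[
V_l=\|h_l\|^2+\|h_l'\|^2-2\rho\ip{h_l}{h_l'}=\rho Q_l+(1-\rho)(\|h_l\|^2+\|h'_l\|^2).
\]
Then $g-g'$ has conditional variance $V_{l-1}$. We have
\[
(\sigma(g)-\sigma(g'))^2+(\sigma(-g)-\sigma(-g'))^2\le(g-g')^2 .
\]
By symmetry, the conditional mean of $Q_l$ is therefore at most $V_{l-1}$, and its conditional variance is at most $12V_{l-1}^2/m$. Consequently
\[
\|V_l\|_{L^2}\le(1+12/m)^{1/2}\|V_{l-1}\|_{L^2}+2e^{5/2}(1-\rho).
\]
As $V_0=2(1-\rho)$ and $m\ge L$, we obtain $\|V_l\|_{L^2}\lesssim L(1-\rho)$ for all $l<L$.

\emph{Step 3: the correlation of the outputs.}
Let $P_l=\|h_l\|\|h_l'\|$ and $\chi_l=\rho\ip{h_l}{h_l'}/P_l$, with $\chi_l=0$ if $P_l=0$. The conditional mean of $\ip{h_{l+1}}{h'_{l+1}}$ is $P_l\kappa(\chi_l)$. Since $P_l(1-\chi_l)\le V_l/2$,
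\[
P_l(1-\chi_l)^{3/2}\le V_l^{3/2}+V_l\mathbf 1\{P_l<1/4\}.
\]
By \eqref{eq:kappa}, Step 2 and H\"older's inequality,
\[
0\le\E\ip{h_{l+1}}{h'_{l+1}}-\rho\,\E\ip{h_l}{h_l'}\lesssim L^{3/2}(1-\rho)\big(\sqrt{1-\rho}+m^{-1/2}\big).
\]
Since $\psi(\rho)=\rho\,\E\ip{h_{L-1}}{h'_{L-1}}$, iterating gives
\[
0\le\psi(\rho)-\rho^L\lesssim L^{5/2}(1-\rho)\big(\sqrt{1-\rho}+m^{-1/2}\big).
\]
The left inequality and $\psi(1)=1$ imply $\psi'(1)\le L$. Also $\rho^L-1+L(1-\rho)\le L^2(1-\rho)^2/2$. Substituting these bounds into \eqref{eq:chord} and then \eqref{eq:herm} proves the lemma.
\end{proof}

The next lemma upgrades this second-moment estimate to high moments, uniformly over a ball.

\begin{lemma}\label{lem:mom}
Assume \eqref{eq:width} with $c_3$ large enough. Put $\omega=c_*\Delta^3L^{-6}(\log m)^{-3}$ and $r=\omega\sqrt m$. Let $\|x\|\le1$, and let $\Gamma=\theta^0+sZ$ with $0\le s\le c_0c_2\Delta^2L^{-3/2}$. Define
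\[
H(x)=(\|\phi(x)\|-c_0\sqrt L)_+,\qquad B=\sup_{\|v\|\le r}\|\nabla f(\Gamma+v,x)-\phi(x)\| .
\]
Then
\[
\|H(x)\|_{L^p}\le\Delta,\qquad \|B\|_{L^p}\lesssim\sqrt L\,\Delta,\qquad \|f(\Gamma,x)-f^0(x)\|_{L^p}\lesssim s\sqrt{pL}.
\]
In particular, $\|\phi(x)\|_{L^p}\lesssim\sqrt L$.
\end{lemma}

\begin{proof}
Use $\theta'$ and $\Pi$ from \eqref{eq:scale}. For large $c_3$ we have $s\le1/L$, so $\Pi-1\lesssim Ls^2$. The choice of $\omega$ and \eqref{eq:width} give
\[
\zeta\lesssim\sqrt L\,\Delta,\qquad m\omega^{2/3}L\ge r^2\ge c_*^2c_3\,pL\Delta^{-2}.
\]

\emph{Exceptional events.}
Let $M_1=\|\theta^0_1x\|/\sqrt m$, and let $M_l$ be the operator norm of $\theta_l^0/\sqrt m$ for $l\ge2$. Since $r\le\sqrt m$, the backpropagation formula gives
\[
\sup_{\|v\|\le r}\|\nabla f(\theta^0+v,x)\|\le\sqrt L\prod_l(1+M_l).
\]
The $M_l$ are independent, and $\|M_l\|_{L^{2p}}\lesssim1$ because $p\le m$. The same holds for $\theta'$. Hence $H(x)$ and $B$ have $L^{2p}$ norms at most $e^{O(L)}$. By Cauchy--Schwarz, an event of probability $O(L^2)e^{-\Omega(r^2)}$ contributes at most $e^{O(L)-\Omega(c_3L\Delta^{-2})}\le\Delta$ to their $L^p$ norms. By Lemma~\ref{lem:cao}, $H(x)$ vanishes outside such an event. This proves the first bound.

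\emph{The bound on $B$.}
Let $J(\theta^0,Z)=\|\nabla f(\Gamma,x)-\nabla f(\theta^0,x)\|$. By \eqref{eq:scale} and Lemma~\ref{lem:sens},
\[
j^2:=\E J^2\lesssim L^{5/2}(s+m^{-1/2})+L^3s^4\lesssim L\Delta^2 .
\]
The set $\{J\le2j\}$ has probability at least $3/4$. By Gaussian isoperimetry, with probability $1-e^{-\Omega(r^2)}$ it contains a point $(\theta^*,Z^*)$ with $\|\theta^*-\theta^0\|+\|Z^*-Z\|\le r$. Then $\Gamma^*=\theta^*+sZ^*$ is within distance $r$ of $\Gamma$. Suppose also that \eqref{eq:stable} holds around both $\theta^0$ and $\Gamma$. For every $\|v\|\le r$,
\begin{align*}
\|\nabla f(\Gamma+v,x)-\phi(x)\|
&\le\|\nabla f(\Gamma+v,x)-\nabla f(\Gamma^*,x)\|+J(\theta^*,Z^*)+\|\nabla f(\theta^*,x)-\phi(x)\|\\
&\le6\Pi\zeta+2j+3\zeta\lesssim\sqrt L\,\Delta .
\end{align*}
The remaining event has probability $O(L^2)e^{-\Omega(r^2)}$ and was handled above.

\emph{The output.}
We use the Maurey--Pisier interpolation. Write $\theta_l'=\cos(\varphi_l)\theta^0_l+\sin(\varphi_l)\tilde\theta_l$, where $\tilde\theta$ is an independent copy of $\theta^0$ and $0\le\varphi_l\le s$. Replacing $\varphi_l$ by $t\varphi_l$ defines a path $\theta(t)$, $0\le t\le1$. Each $\theta(t)$ has the law of $\theta^0$ and is independent of $\dot\theta(t)$, whose entries are independent Gaussians of variance at most $2s^2$. Therefore
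\[
\|f(\theta',x)-f^0(x)\|_{L^p}\le\int_0^1\|\ip{\nabla f(\theta(t),x)}{\dot\theta(t)}\|_{L^p}\,dt\lesssim s\sqrt p\,\|\phi(x)\|_{L^p}\lesssim s\sqrt{pL}.
\]
Given the hidden layers, $f^0(x)$ is centered Gaussian with standard deviation $\|h_{L-1}\|\le\|\phi(x)\|$. Thus $\|f(\theta',x)\|_{L^p}=\|f^0(x)\|_{L^p}\lesssim\sqrt{pL}$. Since $f(\Gamma,x)=\Pi f(\theta',x)$ and $\Pi-1\lesssim s$, the last bound follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Privacy follows from Lemma~\ref{lem:priv}, applied to the vectors $qn(g_t+G_t)$. For utility, put
\[
\tau=\eta T=\frac R{S\Delta},\qquad \bar R=\sqrt L R,\qquad \mu=\frac{\bar R}\tau=S\sqrt L\,\Delta .
\]
We must show that $\cE(\hat F)\lesssim\bar R^2/\tau=SLR\Delta$.

\emph{Step 1: separating the noise.}
Let $v_t=-\eta\sum_{j<t}g_j$ and $z_t=-\eta\sum_{j<t}G_j$, and let $\bar v,\bar z$ be their averages over $0\le t<T$. Each $z\in\{z_0,\dots,z_{T-1},\bar z\}$ is an isotropic Gaussian vector, independent of $\theta^0$ and of the data. Its coordinates have standard deviation at most
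\[
s=\eta\nu\sqrt T=\frac{c_0c_2\sqrt LR}{\Delta N}.
\]
Since $R/(\alpha N)\le\Delta^3/L^2$, we have $s/\alpha\le c_0c_2\Delta^2L^{-3/2}$. So Lemma~\ref{lem:mom} applies to $\theta^0+z/\alpha$, and its radius satisfies $r\ge2\tau C$ by \eqref{eq:width}. Define
\[
A(z,x)=|F(z,x)-F(0,x)|,\qquad B(z,x)=\sup_{\|v\|\le2\tau C}\|\nabla_wF(z+v,x)-\phi(x)\| .
\]
Using $\nabla_wF(w,x)=\nabla f(\theta^0+w/\alpha,x)$ and $\sqrt p/N\le\Delta^2$, we get for each fixed $x$
\begin{equation}\label{eq:AB}
S\|A(z,x)\|_{L^p}\lesssim Ss\sqrt{pL}\lesssim\mu\bar R,\qquad S\|B(z,x)+H(x)\|_{L^p}\lesssim\mu .
\end{equation}
The function $v\mapsto F(z+v,x)-\ip{\phi(x)}v$ is $B(z,x)$-Lipschitz on the ball of radius $2\tau C$. Hence
\begin{equation}\label{eq:lin}
|F(z+v,x)-f_v(x)|\le A(z,x)+B(z,x)\|v\|\qquad\text{for all }\|v\|\le2\tau C .
\end{equation}
This bound is uniform in $v$, so it applies to $v_t$ although $v_t$ depends on the noise.

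\emph{Step 2: the comparator.}
Let $\Lambda(v)=L_\cP(f_v)$, and let $\hat\Lambda$ be its empirical version. Both are convex. Let $u$ minimize $\Lambda(v)+\|v\|^2/\tau$. It is a function of $\theta^0$, and $-2u/\tau$ is a subgradient of $\Lambda$ at $u$. Therefore
\begin{equation}\label{eq:opt}
\Lambda(v)-\Lambda(u)\ge-\frac2\tau\|u\|\,\|v-u\|\qquad\text{for all }v .
\end{equation}
Set $D=K(\|u\|+\bar R)$, where the absolute constant $K\ge1$ is chosen at the end of Step 4. Until then, implied constants do not depend on $K$.

\emph{Step 3: a good event.}
Define $g_{ti}$ for all $i\le n$, and let $\bar g_t=\frac1n\sum_ig_{ti}$ and $X_t=|I_t|/(qn)$. Note that $\|g_t\|\le CX_t$. We claim that each of the following holds with probability at least $1-e^{-p}$:
\begin{enumerate}
\item[(a)] $\sum_tX_t\le2T$;
\item[(b)] $\sum_tX_t^2\mathbf 1\{X_t>2p\}\lesssim T$;
\item[(c)] $\frac S{nT}\sum_{t,i}A(z_t,x_i)+S\,\E_xA(\bar z,x)\lesssim\mu\bar R$;
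\item[(d)] $\frac S{nT}\sum_{t,i}[B(z_t,x_i)+H(x_i)]+S\,\E_xB(\bar z,x)\lesssim\mu$;
\item[(e)] $\sup_{\|v-u\|\le D}|(\Lambda-\hat\Lambda)(v)-(\Lambda-\hat\Lambda)(u)|\lesssim\mu D$;
\item[(f)] $\max_{j\le T}\sum_{t<j}\mathbf 1\{\|v_t-u\|\le D\}\ip{\bar g_t-g_t}{v_t-u}\lesssim T\mu D$.
\end{enumerate}

Item (a) is the Chernoff bound, as $qnT\ge p/\Delta^2\ge3p$. For (b), use $\E e^{X_t}\le e^{e-1}$, the inequality $X_t^2\mathbf 1\{X_t>2p\}\lesssim e^{X_t-p}$, and Markov's inequality. Items (c) and (d) follow from \eqref{eq:AB}, Minkowski's inequality, and $\Pr(|Y|>e\|Y\|_{L^p})\le e^{-p}$.

For (e), condition on $\theta^0$ and apply symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt}. With independent random signs $\varsigma_i$, the supremum divided by $D$ has $L^p$ norm at most
\[
4S\Big\|\frac1n\sum_i\varsigma_i\phi(x_i)\Big\|_{L^p}\lesssim S\sqrt{\frac pn}\,\|\phi(x_1)\|_{L^p}\lesssim\mu .
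\]
Here we used the Khintchine--Kahane inequality and $n\ge N$.

For (f), condition on $\theta^0$, the data and all the $G_t$, which fixes $D$. Reveal the indicators $\mathbf 1\{i\in I_t\}$ one at a time, in order of $t$. The resulting martingale has increments at most $CD/(qn)\le CD$ in absolute value, and total conditional variance at most $TC^2D^2$. With probability at least $1-e^{-p}$, Freedman's inequality bounds its maximum by $O(CD(\sqrt{Tp}+p))=O(T\mu D)$.

From now on we assume (a)--(f). This has probability at least $1-6e^{-p}\ge1-\xi$. By (a) and (b),
\begin{equation}\label{eq:steps}
\max_t\|v_t\|\le2\tau C,\qquad \eta^2\sum_t\|g_t\|^2\lesssim\eta^2C^2Tp\lesssim\bar R^2 .
\end{equation}

\emph{Step 4: the gradient part stays near $u$.}
Write $\ell'_{ti}=\ell'(F(w_t,x_i),y_i)$. Clipping is $1$-Lipschitz and $C=c_0S\sqrt L$, so
\[
\|g_{ti}-\ell'_{ti}\phi(x_i)\|\le S\,[B(z_t,x_i)+H(x_i)].
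\]
Since the loss is convex and $S$-Lipschitz,
\[
\ell'_{ti}\ip{\phi(x_i)}{v_t-u}\ge\ell(f_{v_t}(x_i),y_i)-\ell(f_u(x_i),y_i)-2S|F(w_t,x_i)-f_{v_t}(x_i)| .
\]
If $\|v_t-u\|\le D$, then $\|v_t\|\le2D$, and these two inequalities together with \eqref{eq:lin} give
\[
\ip{\bar g_t}{v_t-u}\ge\hat\Lambda(v_t)-\hat\Lambda(u)-\frac Sn\sum_i\big[2A(z_t,x_i)+5D\,B(z_t,x_i)+D\,H(x_i)\big].
\]
Let $j\le T$, and suppose that $\|v_t-u\|\le D$ for all $t<j$. Sum the identity
\[
\|v_{t+1}-u\|^2=\|v_t-u\|^2-2\eta\ip{g_t}{v_t-u}+\eta^2\|g_t\|^2
\]
over $t<j$. By (c)--(f), \eqref{eq:steps} and $\tau\mu=\bar R\le D$, we obtain
\begin{equation}\label{eq:regret}
\|v_j-u\|^2+2\eta\sum_{t<j}\big[\Lambda(v_t)-\Lambda(u)\big]\le\|u\|^2+K'\bar RD,
\end{equation}
where $K'$ is an absolute constant independent of $K$. By \eqref{eq:opt},
\[
\|v_j-u\|^2\le\|u\|^2+4\|u\|D+K'\bar RD\le(5\|u\|+K'\bar R)D .
\]
Choose $K=\max\{5,K'\}$, so that the right side is at most $D^2$. Since $\|v_0-u\|\le D$, induction shows that $\|v_j-u\|\le D$ and that \eqref{eq:regret} holds for all $j\le T$.

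\emph{Step 5: the risk of the output.}
By \eqref{eq:lin}, (c) and (d), we have $L_\cP(\hat F)\le\Lambda(\bar v)+O(\mu D)$. Jensen's inequality and \eqref{eq:regret} with $j=T$ then give
\[
L_\cP(\hat F)\le\Lambda(u)+\frac{\|u\|^2}{2\tau}+O\Big(\frac{\bar R(\|u\|+\bar R)}\tau\Big)
\le\Lambda(u)+\frac{\|u\|^2}\tau+O\Big(\frac{\bar R^2}\tau\Big).
\]
By the definition of $u$, the last expression is at most $\min_{\|v\|\le\bar R}\Lambda(v)+O(\bar R^2/\tau)$. This proves the theorem, and Corollary~\ref{cor} follows by substitution.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lower}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sgdlb}}]
All limits are taken as $m\to\infty$, and $o_P(1)$ denotes a term that tends to zero in probability. Keep the notation $v_t,z_t$, and put $s=\eta\nu\sqrt T\ge\eta TC/N$. The output parameter is $\hat v+\hat z$, where
\[
\hat v=-\eta\sum_ta_tg_t,\qquad \hat z=-\eta\sum_ta_tG_t .
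\]
Here $a_t=(T-1-t)/T$ for the average and $a_t=1$ for the last iterate. We write $\hat F$ for the resulting predictor in both cases.

\emph{Step 1: the noise.}
Since $T\ge2$, the coordinates of $\hat z$ have variance between $s^2/8$ and $s^2$. For $t<T$, the coordinates of $\hat z-z_t$ have variance
\[
s_t^2=\frac{s^2}T\sum_{j=0}^{T-1}(a_j-\mathbf 1\{j<t\})^2 .
\]
For the average, at least $T/3$ of the $a_j$ lie in $[1/4,3/4]$, so $s_t^2\ge s^2/48$. For the last iterate, $s_t^2=s^2(T-t)/T$. In both cases
\begin{equation}\label{eq:sum}
\eta C\sum_{t<T}\frac1{s_t}\le\frac{7\eta TC}s\le7N .
\end{equation}

\emph{Step 2: the wide limit.}
Let $\hat\Gamma=\theta^0+\hat z$ and $\Gamma_t=\theta^0+z_t$. Let $\hat V,V_t$ be the variances of corresponding first-layer entries of $\hat\Gamma,\Gamma_t$, and let $\rho_t$ be their correlation. Let $U_t$ be the covariance of corresponding second-layer entries. The neurons are i.i.d., so for unit vectors $x,x'$ the law of large numbers gives
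\[
\ip{\nabla f(\hat\Gamma,x)}{\nabla f(\Gamma_t,x')}=\Theta_t(\ip x{x'})+o_P(1),\qquad
\Theta_t(\chi)=\frac{\sqrt{\hat VV_t}}2\,\kappa(\rho_t\chi)+\frac{U_t}2\,\chi\,\kappa'(\rho_t\chi).
\]
Likewise, $\|\nabla f(\Gamma_t,x)\|^2$ converges in probability to a constant that is at least $3/2$.

The norms of $v_t$ and $\hat v$ are at most $\eta TC/q$, which does not depend on $m$. By \eqref{eq:stable} and \eqref{eq:scale} with $\omega=m^{-1/4}$, the gradient varies by $o_P(1)$ on balls of this radius around $\Gamma_t$ and $\hat\Gamma$. We can write $g_{ti}=\lambda_{ti}\nabla f(\Gamma_t+v_t,x_i)$, and with probability tending to one, $|\lambda_{ti}|\le C$ for all $t,i$. Thus, for inputs in a fixed finite set of unit vectors,
\begin{equation}\label{eq:limit}
\hat F(x)=f(\hat\Gamma,x)-\frac\eta{qn}\sum_t\sum_{i\in I_t}a_t\lambda_{ti}\,\Theta_t(\ip x{x_i})+o_P(1).
\end{equation}

\emph{Step 3: large noise.}
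Suppose that $s>s_*$, where $s_*$ is an absolute constant chosen below. Let $x$ be uniform on the basis vectors $e_1,\dots,e_{2n}$, and let $y=0$. Given the sample, choose $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of basis vectors that do not occur in it. For such a pair $(e,e')$, the sums in \eqref{eq:limit} are equal, so
\[
\hat F(e)-\hat F(e')=f(\hat\Gamma,e)-f(\hat\Gamma,e')+o_P(1).
\]
By the central limit theorem, this converges in distribution to a centered Gaussian of variance $\Omega(s^4)$. Choose $s_*$ so that this Gaussian lies in $[-120,120]$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4-o(1)$, half of the pairs or more have a difference exceeding $120$ in absolute value. In that case $L_\cP(\hat F)\ge10$.

On the other hand, $f^0\in\cF_R$ and $\E L_\cP(f^0)\le1$, so $L_\cP(f^0)\le4$ with probability at least $3/4$. Hence $\cE(\hat F)\ge6\ge R^{4/3}N^{-1/3}$ with probability at least $1/2-o(1)$.

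\emph{Step 4: bounded noise.}
Suppose that $s\le s_*$. For an absolute constant $c\in(0,1)$ chosen below, put
\[
\vartheta=c\,(R/N)^{2/3},\qquad \gamma=\frac{R\sqrt\vartheta}{10}=\frac{\sqrt c}{10}R^{4/3}N^{-1/3}.
\]
Take unit vectors $x_+,x_-$ at angle $\vartheta$, and let $\cP$ be uniform on $(x_+,\gamma)$ and $(x_-,-\gamma)$.

We first show that $\cF_R$ fits these labels. The Gram matrix of $\phi(x_+),\phi(x_-)$ converges to that of the kernel $\kappa(\chi)+\chi\kappa'(\chi)/2$. The limit has eigenvalue at least $3/2$ on $(1,1)$, and at least $(1-\kappa'(\cos\vartheta))/2=\vartheta/(2\pi)$ on $(1,-1)$. With probability tending to one, the Gram matrix dominates half of its limit. The solution of least norm to $f_v(x_\pm)=\pm\gamma$ then satisfies
\[
\|v\|^2\le\frac{16\pi\gamma^2}\vartheta+\frac23\big(f^0(x_+)+f^0(x_-)\big)^2+\frac{4\pi}\vartheta\big(f^0(x_+)-f^0(x_-)\big)^2 .
\]
The first term is at most $R^2$. The other two have expectation $O(1)$, because $\E(f^0(x_+)-f^0(x_-))^2\le2\vartheta^2$. If $c_4$ is large enough, then $\|v\|^2\le2R^2$ with probability at least $3/4-o(1)$. On this event the minimum risk over $\cF_R$ is zero.

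We next show that DP-SGD does not fit them. The covariance matrix of corresponding first-layer entries of $\hat\Gamma$ and $\Gamma_t$ is $2\mathbf 1\mathbf 1^\top+\Sigma_t$, where $\Sigma_t$ is the covariance matrix of their noise parts. Its determinant is $\det\Sigma_t+2s_t^2$. Since $\hat V,V_t\le2+s_*^2$, it follows that $1-\rho_t^2\gtrsim s_t^2$. As $\kappa''(\chi)=1/(\pi\sqrt{1-\chi^2})$, we get $|\Theta_t'|\lesssim1/s_t$ on $[-1,1]$. Therefore
\[
|\Theta_t(1)-\Theta_t(\cos\vartheta)|\lesssim\vartheta^2/s_t .
\]
By \eqref{eq:limit}, $|\hat F(x_+)-\hat F(x_-)|\le Y+o_P(1)$, where
\[
Y=|f(\hat\Gamma,x_+)-f(\hat\Gamma,x_-)|+O(\vartheta^2)\,\eta C\sum_t\frac{|I_t|}{qn\,s_t}.
\]
The first term has second moment $O(\vartheta^2)$. Using \eqref{eq:sum} and $R\ge1$,
\[
\E Y\lesssim\vartheta+N\vartheta^2\le(\sqrt c+c^{3/2})R\sqrt\vartheta .
\]
Choose $c$ so that $\E Y\le\gamma/8$. With probability at least $3/4-o(1)$ we then have $|\hat F(x_+)-\hat F(x_-)|\le\gamma$, which forces $L_\cP(\hat F)\ge\gamma/2$. Thus $\cE(\hat F)\ge\gamma/2$ with probability at least $1/2-o(1)$, and we may take $c_5=\sqrt c/20$.
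\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:minimax}}]
By scaling the loss we may take $S=1$. Put $k=\lceil4n\epsilon\rceil\le5n\epsilon$ and $\gamma=LR/(10\sqrt k)$. For $\varsigma\in\{\pm1\}^k$, let $\cP_\varsigma$ be uniform on the $k$ records $(e_j,\ \beta f^0(e_j)+\gamma\varsigma_j)$.

\emph{Step 1: the class fits every $\cP_\varsigma$.}
Let $\chi_0=0$ and $\chi_l=\kappa(\chi_{l-1})\in[0,1)$. By the NTK limit \cite{jacot,yang}, in the form of \cite[Lemma 3.8]{cao}, the Gram matrix of $\phi(e_1),\dots,\phi(e_k)$ converges in probability to $(\tilde\Theta+\Sigma)/2$. Here $\Sigma\succeq0$, the diagonal entries of $\tilde\Theta$ equal $L$, and its off-diagonal entries all equal
\[
\Theta_{\rm off}=\sum_{l=1}^L\chi_{l-1}\prod_{j=l}^{L-1}\kappa'(\chi_{j-1})\ge0 .
\]
By \eqref{eq:kappa} and the inequality $(1-t)^{-1/2}\le1+t$ on $[0,1/2]$,
\[
(1-\chi_{l+1})^{-1/2}\le(1-\chi_l)^{-1/2}+\tfrac12 .
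\]
Hence $\arccos\chi_l\ge\sqrt{1-\chi_l}\ge1/(l+1)$, and every factor in the products above is at most $1-1/(\pi L)$. Each term with $l\le L/2$ is therefore at most $e^{-1/(2\pi)}$, and the other terms are at most $1$. It follows that
\[
\lambda_{\min}(\tilde\Theta)\ge L-\Theta_{\rm off}\ge\lfloor L/2\rfloor\big(1-e^{-1/(2\pi)}\big)\ge L/25 .
\]
For large $m$, with probability at least $55/56$ the Gram matrix has smallest eigenvalue at least $L/100$. On this event, for every $\varsigma$ the equations $\ip{\phi(e_j)}v=\gamma\varsigma_j$ have a solution with $\|v\|^2\le100k\gamma^2/L=LR^2$. The minimum risk over $\cF_R$ is then zero.

\emph{Step 2: a private algorithm cannot recover the signs.}
Draw $\varsigma$ uniformly. The output laws of $\mathcal A$ on neighboring datasets are within total variation distance $1-e^{-\epsilon}+\delta\le2\epsilon$. Condition on $\theta^0$, the inputs, and all signs except $\varsigma_j$. If $e_j$ occurs $n_j$ times in the sample, then flipping $\varsigma_j$ changes the output law by at most $2\epsilon n_j$ in total variation. Let
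\[
Y_j=\min\big\{|h(e_j)-\beta f^0(e_j)-\gamma\varsigma_j|,\ 2\gamma\big\}.
\]
For a fixed $h$, the values of $Y_j$ under the two choices of $\varsigma_j$ sum to at least $2\gamma$. Since $\E n_j=n/k$, we get
\[
\E Y_j\ge\gamma\,(1-2\epsilon n/k)\ge\gamma/2 .
\]
The average $\frac1k\sum_jY_j$ lies in $[0,2\gamma]$, has mean at least $\gamma/2$, and is at most $L_{\cP_\varsigma}(h)$. So $L_{\cP_\varsigma}(h)\ge\gamma/4$ with probability at least $1/7$. Together with Step 1, this gives $\cE(h)\ge\gamma/4$ with probability at least $1/7-1/56=1/8$. The same bound then holds for some fixed $\varsigma$. Since $\gamma/4\ge LR/(40\sqrt{5n\epsilon})$, the theorem follows.
\end{proof}

\end{document}
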